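# Pdf-Free False Alarm Bounds for Norm, Polynomial, and Convex Sliding-Window Tests on I.I.D. Datastreams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sliding-window change detection tests, such as the incremental least squares density difference (LSDD) test, are often calibrated on one window and then run at every sample. We determine how much this repetition can inflate the false positive (FP) rate on an i.i.d. datastream with an arbitrary distribution. Let μ be the FP rate of a single evaluation, with windows of m samples. Suppose that the statistic is a norm of window sums, in any dimension, or the absolute value of a U- or V-statistic of fixed order. Then raising the threshold by a factor 1+ε, with 0<ε≤1, keeps the probability of any false alarm within m steps below Cμ/ε. If the test accepts on a convex set of k feature sums, this probability is at most Cμ(k+log(1/μ)) with the threshold unchanged. The constants depend only on the number of sliding windows and on the order of the statistic. For one sliding window, the factor 1/ε cannot be improved when m≥1/ε, and the second bound is sharp up to a constant whenever it improves on the trivial bounds.**

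***Index Terms*—Average run length, change detection, false positive rate, maximal inequality, probability density function (pdf)-free, U-statistics.**

## I. Introduction

A device that monitors a datastream rarely knows the distribution of its readings. It is therefore common to compare the latest $m$ samples with a reference set through a pdf-free statistic, and to take as threshold an upper quantile of that statistic in stationary conditions. This design is used with histograms in [3]. Bu, Zhao, and Alippi [1] use it with the LSDD estimator of [2].

The quantile controls the FP rate $\mu$ of one window, but the user sees the false alarms of the whole stream. With $\mu=1\%$, Table II of [1] reports false detections in 5.6–17.2% of the runs of the incremental test, LSDD-Inc, on six synthetic streams. The union bound gives probability at most $(m+1)\mu$ for an alarm within $m$ steps. It ignores the fact that consecutive windows share all samples but one.

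One remedy is to calibrate on simulated stretches of the stream [4]–[6]. This provides a threshold for a given configuration, but no general relation between the two rates. Analytical results cover Gaussian and other scalar moving sums [7]–[9], and asymptotic approximations exist for particular kernel statistics [10]. In Gaussian models they point to an inflation of order $\log(1/\mu)$, which the clumping heuristic [11] explains by the time that an alarm lasts.

Inequalities valid for every distribution are coarser. Tail comparisons for i.i.d. sums [12] and for U-statistics [13] multiply the threshold by a large fixed factor. Martingale methods [14] control a maximum through moments or exponential moments, which a quantile does not provide. We know of no earlier pdf-free result that bounds the false alarms of a multivariate sliding test, at essentially its own threshold, by a multiple of $\mu$ that does not grow with $m$.

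This paper gives such results for i.i.d. streams, with no moment, density, or continuity assumption. The contributions are the following.

1) For norms of window sums and for polynomial statistics of fixed degree, a relative guard $\varepsilon$ on the threshold limits the inflation to $C/\varepsilon$, in every dimension.
2) For convex tests on $k$ features, the inflation at the original threshold is at most $C(k+\log(1/\mu))$.
3) Examples with one sliding window show that both orders are optimal. They also show that, even for quadratic statistics, the guard and the dependence on $k$ cannot both be removed.

The proofs show that an alarm persists, which makes one side of the clumping heuristic rigorous. They borrow several ideas. Grouping coordinates into exchangeable blocks recalls Peres's argument for weighted majorities [15]. The uniform count of blocks in Appendix B follows the analysis of median-of-means estimators [16]. Appendix C uses random restrictions, as in the study of polynomial threshold functions [17], and a form of one-block decoupling [18].

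Section II defines the tests. Section III states the main results, and Section IV applies them to LSDD-Inc. Section V treats optimality. The theorems are proved in the appendices.

## II. Sliding-Window Tests

### A. Model

The samples $x_1,x_2,\ldots$ are i.i.d. in an arbitrary measurable space. A test uses $b\ge1$ adjacent sliding windows

$$Z_t^i=\{x_{t+(i-1)m+1},\ldots,x_{t+im}\},\qquad i=1,\ldots,b,$$

and computes $D_t=F(Z_t^1,\ldots,Z_t^b)$ for $t=0,1,\ldots$. The function $F$ is real valued and measurable, and does not depend on the order of the samples inside a window.

Anything fixed from a separate training set is part of $F$, and probabilities are conditional on that set. A test with a frozen reference has $b=1$. A test that compares two sliding windows has $b=2$.

### B. Three Families

1) A *norm statistic* has the form
$$D_t=\sup_{f\in\mathcal F}|S_t(f)|,\qquad S_t(f)=\sum_{i=1}^b\sum_{x\in Z_t^i}f_i(x),$$
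where $\mathcal F$ is a countable family of $b$-tuples of measurable real functions. Examples are the Kolmogorov–Smirnov, Wasserstein-1, and maximum mean discrepancy (MMD) distances.

2) A *polynomial statistic of degree $d$* is a sum of terms that each depend on at most $d$ samples. This covers all U- and V-statistics of order $d$, such as the unbiased squared MMD, the energy distance, and the Mann–Whitney statistic.

3) A *convex test on $k$ features* raises an alarm when
$$W_t=\sum_{i=1}^b\sum_{x\in Z_t^i}\varphi_i(x)\in\mathbb R^k$$
lies outside a convex Borel set $\mathcal A$. Examples are the $\chi^2$, Kullback–Leibler, and Hellinger tests on histograms with fixed bins.

### C. LSDD Statistic

Let $\varphi(x)$ be the vector of $k$ Gaussian kernels with fixed centers, and let $\bar\varphi$ be its average over the reference set. LSDD-Inc [1] monitors

$$\hat D^2_{\lambda,t}=\hat h_t^TH_\lambda^{-1}\hat h_t,\qquad \hat h_t=\bar\varphi-\frac1m\sum_{i=t+1}^{t+m}\varphi(x_i),$$

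where $H_\lambda^{-1}$ is a fixed positive definite matrix. This test belongs to all three families. Its statistic has degree two, the square root of the statistic is a norm statistic, and its acceptance region is an ellipsoid in $\mathbb R^k$.

## III. Theoretical Results on False Alarms

### A. Guarded Thresholds

*Theorem 1:* Let $D_t$ be either a norm statistic or a polynomial statistic of degree $d$. For every distribution of the samples, every $m\ge1$, $u>0$, and $0<\varepsilon\le1$,

$$\Pr\Big(\max_{0\le t\le m}|D_t|>(1+\varepsilon)u\Big)\le\frac C\varepsilon\,\Pr(|D_0|>u).\tag{1}$$

The constant $C$ depends only on $b$ in the first case, and only on $b$ and $d$ in the second.

The proof is in Appendices A–C.

Over $\varepsilon m$ steps the statistic can move by an amount of order $\sqrt\varepsilon\,u$, which is much larger than the guard. An argument based on the size of these movements would lose a factor $\varepsilon^{-2}$. The proof uses their direction: after the first alarm, the statistic has a fixed probability of not falling by more than $\varepsilon u$.

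A polynomial statistic remains polynomial after subtraction of any constant. Its guard can therefore be measured against the spread of the statistic instead of its magnitude. This matters in high dimension, where the LSDD can concentrate around a mean much larger than its standard deviation.

Theorem 1 also gives the logarithmic inflation of Gaussian models, without a guard, outside a small set of thresholds.

*Corollary 1:* In the setting of Theorem 1, let $0<\mu_0\le1/e$ and $\kappa\ge1$. There is a set $U$ with $\int_U du/u\le1/\kappa$ such that every positive $u\notin U$ with $\Pr(|D_0|>u)\ge\mu_0$ satisfies

$$\Pr\Big(\max_{0\le t\le m}|D_t|>u\Big)\le eC\kappa\log(1/\mu_0)\Pr(|D_0|>u).$$

*Proof:* Put $L=\log(1/\mu_0)$, $\varepsilon=1/(\kappa L)$, and $g(y)=\min\{L,-\log\Pr(|D_0|>e^y)\}$. Since $g$ is nondecreasing with values in $[0,L]$,
$$\int[g(y)-g(y-\varepsilon)]\,dy\le\varepsilon L=1/\kappa.$$
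The integrand thus exceeds one on a set of measure at most $1/\kappa$. For the other values $y=\log u$, apply (1) at the threshold $ue^{-\varepsilon}$. ∎

### B. Unchanged Thresholds

*Theorem 2:* Consider a convex test on $k$ features with $\Pr(W_0\notin\mathcal A)\le\mu$, where $0<\mu\le1$. For every distribution of the samples and every $m\ge1$,

$$\Pr(W_t\notin\mathcal A\text{ for some }0\le t\le m)\le C\mu\Big(k+\log\frac1\mu\Big),\tag{2}$$

where $C$ depends only on $b$.

The proof is in Appendix D. The theorem applies to categorical and heavy-tailed data, and to thresholds placed on an atom.

### C. Influence of the Window Size on the Run Length

Let $\tau$ be the time of the first alarm, and let $\pi$ be the bound on $\Pr(\tau\le m)$ given by (1) or (2). Stationarity gives

$$\Pr(\tau<N)\le\lceil N/m\rceil\pi.\tag{3}$$

If $\pi\le1/2$, it follows that

$$E\tau\ge m\sum_{i\ge1}(1-i\pi)_+\ge\frac{m(1-\pi)^2}{2\pi}\ge\frac m{8\pi}.$$

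In the other direction, the decisions at times $0,bm,2bm,\ldots$ are independent. Hence a convex test with per-window FP rate exactly $\mu$, and with $\pi\le1/2$, satisfies

$$\frac{m}{8C\mu(k+\log(1/\mu))}\le E\tau\le\frac{bm}{\mu}.$$

At fixed $k$ and $\mu$, the average run length is thus proportional to the window size, up to factors that do not depend on the distribution.

## IV. LSDD-Inc With a Stream-Level FP Rate

Algorithm 1 changes only the threshold of LSDD-Inc. Here $C$ is the constant of Theorem 1 for $b=1$ and $d=2$.

**Algorithm 1** Guarded LSDD-Inc

1. **Input:** window size $m$, horizon $N$, tolerated false alarm probability $\alpha$, guard $0<\varepsilon\le1$.
2. Set $\mu=\varepsilon\alpha/(C\lceil N/m\rceil)$.
3. From the training set, fix the centers, $\bar\varphi$, and $H_\lambda^{-1}$.
4. Choose $A<B$ with $\Pr(\hat D^2_{\lambda,0}\notin[A,B])\le\mu$.
5. Update $\hat h_t$ at each new sample, and report a change when $\hat D^2_{\lambda,t}>B+\varepsilon(B-A)/2$.

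Apply (1) and (3) to $\hat D^2_{\lambda,t}-(A+B)/2$. The probability of a false alarm among the first $N$ windows is then at most $\alpha$, for any number of centers and any data dimension. The required one-window level has order $\varepsilon\alpha m/N$ for $N\ge m$, whereas the union bound requires $\alpha/N$.

Since (1) is linear in the one-window probability, step 4 need only hold on average over the training set, in which case the guarantee also holds on average. The interval may come from an exact null distribution, a tail bound, or a bootstrap. In the last case the guarantee is in terms of the level that the bootstrap actually attains; we do not analyze that approximation.

## V. Worst-Case Datastreams

*Theorem 3:* Let $b=1$.

1) For $0<\varepsilon\le1/3$ and $m\ge1/\varepsilon$, there are a scalar moving sum $D_t$ and $u>0$ such that
$$\Pr\Big(\max_{0\le t\le m}|D_t|>(1+\varepsilon)u\Big)\ge\frac1{6\varepsilon}\Pr(|D_0|>u)>0.$$

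2) For all $k,m\ge1$ and $0<\mu\le1/2$, there are a distribution and a convex test on $k$ features, with per-window FP rate at most $\mu$, such that
$$\Pr(\tau\le m)\ge c\min\{1,\ m\mu,\ (k+\log(1/\mu))\mu\},$$
where $c>0$ is universal.

3) For every even $m$, there are a distribution, a positive semidefinite quadratic form of $m^3$ feature sums, and a threshold, such that the per-window FP rate is at most $2/\sqrt m$ and $\Pr(\tau\le m)\ge1/2$.

The constructions are in Appendix E. Part 1) shows that the order $1/\varepsilon$ is optimal in both cases of Theorem 1. Part 2), Theorem 2, and the union bound together determine the worst case for convex tests up to a universal constant. Part 3) shows that, for quadratic statistics of unrestricted dimension, a vanishing per-window rate can coexist with a false alarm in every second stretch of $m$ steps.

## VI. Conclusion

On an i.i.d. datastream, the calibration of one window controls the false alarms of a sliding test for every distribution. The inflation has order $1/\varepsilon$ for guarded norm and polynomial statistics, and order $k+\log(1/\mu)$ for unguarded convex tests.

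The constants are large and have not been optimized. The results improve on the union bound only when $m$ is large compared with these orders, and they are not numerically useful at the window sizes of the experiments in [1]. With the choice $k\ge m$ made there, Theorem 1 is the relevant statement. Dependent streams and norms of vector-valued U-statistics are not covered.

## Appendix A
## Persistence of an Alarm

Put $r=b+1$ and $m_0=\lfloor m/2\rfloor$. Arrange $x_1,\ldots,x_{rm}$ in $m$ columns, the $i$th being $(x_i,x_{m+i},\ldots,x_{bm+i})$. The first $b$ rows are the windows at time zero. To *rotate* column $i$ is to replace it by $(x_{m+i},\ldots,x_{bm+i},x_i)$.

For $t\le m$, $D_t$ is the value of $F$ on the first $b$ rows after columns $1,\ldots,t$ have been rotated. Rotations and permutations of columns preserve the law of the data.

Fix an integer $K\ge1$ and a number $\gamma\ge0$, and put $J=\lfloor(m-m_0)/K\rfloor$. For each $1\le j\le J$, choose disjoint blocks $B_1,\ldots,B_K\subset\{m_0+1,\ldots,m\}$ of $j$ columns each. For $t\le m_0$, let $D_t^l$ be the value of $F$ after rotating columns $1,\ldots,t$ and the columns of $B_l$.

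Let $E_j$ be the event that, for some $t\le m_0$,

$$D_t^l<D_t-\gamma\quad\text{for more than }\Big(1-\frac1{2r}\Big)K\text{ indices }l.$$

*Lemma 1:* Let $\nu\ge0$. If $\Pr(E_j)\le\nu$ for $1\le j\le J$, then for every $u$

$$\Pr\Big(\max_{0\le t\le m}D_t>u+\gamma\Big)\le4r(K+1)\Pr(D_0>u)+2\nu.$$

*Proof:* Let $\tau$ be the first $t$ with $D_t>u+\gamma$. Fix $t\le m_0$. A permutation of columns $t+1,\ldots,m$ leaves $D_0,\ldots,D_t$ unchanged, and hence also the event $\{\tau=t\}$. Taking one that maps $B_l$ onto $\{t+1,\ldots,t+j\}$ gives

$$\Pr(\tau=t,\ D_{t+j}>u)=\Pr(\tau=t,\ D_t^l>u).$$

On $\{\tau=t\}\setminus E_j$, at least $K/(2r)$ indices satisfy $D_t^l>u$. Average over $l$ and sum over $t$ to obtain

$$\Pr(\tau\le m_0,\ D_{\tau+j}>u)\ge\frac{\Pr(\tau\le m_0)-\nu}{2r}.$$

This also holds for $j=0$. Summed over $0\le j\le J$, the left side is at most the expected number of times $t\le m_0+J$ with $D_t>u$, which is $(m_0+J+1)\Pr(D_0>u)$. Since $J+1\ge m_0/K$,

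$$\Pr(\tau\le m_0)\le2r(K+1)\Pr(D_0>u)+\nu.$$

Two stretches of $m_0+1$ times cover $\{0,\ldots,m\}$, and stationarity completes the proof. ∎

## Appendix B
## Proof of Theorem 1 for Norm Statistics

Throughout, $\xi_1,\ldots,\xi_K$ are independent uniform signs, independent of everything else.

*Lemma 2:* Let $V\subset\mathbb R^K$ be bounded, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Put
$$X=\sup_{z\in V}\Big|\sum_l\xi_lz_l\Big|,\qquad Y=\sup_{z\in V}\Big|\sum_l\xi_l\psi(z_l)\Big|.$$
Then $\Pr(Y>3v)\le8\Pr(X>v)$ for every $v>0$.

*Proof:* We use two known facts. The contraction principle [19, Th. 4.12] states that $E\,G(Y/2)\le E\,G(X)$ for nonnegative, convex, nondecreasing $G$. Kahane's inequality [20, Ch. 2] states that $\Pr(X>2y)\le4\Pr(X>y)^2$.

Let $a=\Pr(X>v)$. We may assume $a\le1/8$. Iteration gives $\Pr(X>2^iv)\le a\,2^{1-2^i}$, so

$$E(X-v)_+\le av\sum_{i\ge0}2^i\,2^{1-2^i}\le3av.$$

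With $G(y)=(y-v)_+$, Markov's inequality gives $\Pr(Y>3v)\le6a$. ∎

*Proof of Theorem 1, first case:* Put $\mu=\Pr(D_0>u)$, $\gamma=\varepsilon u$, and $K=\lceil48r^2/\varepsilon\rceil$. We may assume $\mathcal F=-\mathcal F$. Fix $j$.

Let $\Delta_l(f)$ be the change in $S_t(f)$ caused by rotating $B_l$. It does not depend on $t\le m_0$, and the processes $\Delta_1,\ldots,\Delta_K$ are i.i.d. Rotating a block $r$ times restores it. The $r$ successive changes have the same law and sum to zero, so at least one is nonnegative. Therefore

$$\Pr(\Delta_l(f)<0)\le1-1/r.\tag{4}$$

Suppose that $E_j$ occurs at time $t$. Any $f$ with $S_t(f)$ close enough to $D_t$ satisfies $\Delta_l(f)<-\gamma$ for all the indices $l$ with $D_t^l<D_t-\gamma$. With $\psi(y)=\min\{\gamma,\max(-y,0)\}$, this gives

$$\sum_l\psi(\Delta_l(f))>\Big(1-\frac1{2r}\Big)K\gamma.$$

Let $(\Delta_l')$ be an independent copy of $(\Delta_l)$. For fixed $f$, the sum $\sum_l\psi(\Delta'_l(f))$ has mean at most $(1-1/r)K\gamma$ by (4), and variance at most $K\gamma^2/4$. As $K\ge8r^2$, Chebyshev's inequality shows that it is at most $(1-3/(4r))K\gamma$ with probability at least $1/2$. Hence, by symmetrization,

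$$\begin{aligned}\Pr(E_j)&\le2\Pr\Big(\sup_f\Big|\sum_l[\psi(\Delta_l(f))-\psi(\Delta'_l(f))]\Big|>\frac{K\gamma}{4r}\Big)\\&\le4\Pr\Big(\sup_f\Big|\sum_l\xi_l\psi(\Delta_l(f))\Big|>\frac{K\gamma}{8r}\Big).\end{aligned}$$

Since $K\gamma/(8r)\ge6u$, Lemma 2, applied conditionally on the data, gives

$$\Pr(E_j)\le32\Pr\Big(\sup_f\Big|\sum_l\xi_l\Delta_l(f)\Big|>2u\Big).$$

Now $\sum_l\xi_l\Delta_l(f)=S^+(f)-S^-(f)$, where $S^\pm$ is $S_0$ after rotating the blocks with $\xi_l=\pm1$. Both $\sup_f|S^\pm(f)|$ have the law of $D_0$. Thus $\Pr(E_j)\le64\mu$, and Lemma 1 gives (1). ∎

## Appendix C
## Proof of Theorem 1 for Polynomial Statistics

In this appendix, constants depend only on $d$ and $r$, and $C$ may change from line to line. A function on $\mathbb Z_r^n$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates.

We use Lagrange interpolation in the following form. The coefficients of a polynomial of bounded degree, with values in a normed space, are bounded by a constant times its largest norm at sufficiently many fixed nodes.

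*Lemma 3:* Let $Q$ have degree at most $d$. Under a product measure whose marginals give mass at least $1/(2r)$ to each point,

$$\|Q\|_{2s}\le C\|Q\|_s\quad(s\ge2),\qquad\|Q\|_2\le C\|Q\|_1.$$

*Proof:* Let $N_y$ be the operator that resamples each coordinate independently with probability $y$. The general hypercontractivity theorem [21, Ch. 10] states that $\|N_yf\|_4\le\|f\|_2$ whenever $0\le1-y\le(2r)^{-1/4}/\sqrt3$. Jensen's inequality gives $|N_yQ|^{s/2}\le N_y|Q|^{s/2}$, so $\|N_yQ\|_{2s}\le\|Q\|_s$ for these $y$.

The function $N_yQ$ is a polynomial of degree at most $d$ in $y$, and $N_0Q=Q$. Interpolation gives the first claim. The second follows from $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$. ∎

The next lemma is the main step. It says that a low-degree function is rarely at a point from which most moves lower it appreciably. Write $e_l$ for the $l$th unit vector and $1_t=e_1+\cdots+e_t$.

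*Lemma 4:* There are constants $M$ and $C$ with the following property. Let $P(\eta,\omega)$ have degree at most $d$ on $\mathbb Z_r^{m_0}\times\mathbb Z_r^K$, with the uniform measure. Suppose that $\Pr(|P|>u)\le a$, where $a,u>0$. Then the probability that, for some $t\le m_0$,

$$P(\eta+1_t,\omega+e_l)<P(\eta+1_t,\omega)-\frac{(M+2)u}K$$

holds for more than $(1-1/(2r))K$ indices $l$ is at most $CKa$.

*Proof:* We may assume $Ka\le a_0$ for a small constant $a_0$, since otherwise the claim is trivial. Then $L=\log(1/a)$ exceeds any prescribed constant.

*Step 1 (moments).* If $P\not\equiv0$, Lemma 3 and the Paley–Zygmund inequality for $|P|^s$ give

$$\Pr(|P|>\|P\|_s/2)\ge C^{-2s}/4\qquad(s\ge2).$$

Take $s=L/2^i$, with a constant $i$ so large that $C^{-2s}\ge e^{-L/2}$. The right side then exceeds $a$, so $\|P\|_s\le2u$. After $i$ applications of Lemma 3,

$$\|P\|_L\le Cu.\tag{5}$$

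*Step 2 (total size of the increments).* Let $P_{l,z}$ be $P$ with $\omega_l$ set to $z\in\mathbb Z_r$, and define

$$g_{l,z}=P_{l,z+1}-P_{l,z},\qquad\Gamma=\sum_{l,z}|g_{l,z}|,\qquad\theta=\min\{1,\sqrt{L/K}\}.$$

Note that $g_{l,z}$ does not depend on $\omega_l$, and that $\sum_zg_{l,z}=0$. We claim that

$$\|\Gamma\|_L\le Cu/\theta.\tag{6}$$

Let $\omega'$ and $\omega''$ be independent copies of $\omega$. Given $(\eta,\omega,\omega')$, let $R(y)$ be the mean of $P$ when each $\omega_l$ is independently replaced by $\omega_l'$ with probability $y$. Then $R$ is a polynomial of degree at most $d$, and $\|R(y)\|_L\le\|P\|_L$ on $[0,1]$ by Jensen's inequality.

Interpolation and (5) bound $R'(0)=\sum_l(P_{l,\omega'_l}-P)$ by $Cu$ in this norm. Subtracting the same expression for $\omega''$ gives

$$\Big\|\sum_l(P_{l,\omega'_l}-P_{l,\omega''_l})\Big\|_L\le Cu.\tag{7}$$

For real numbers $v_l$, consider the density $\rho=\prod_l(1+\theta\xi_l\operatorname{sgn}v_l)$. It satisfies $E[\rho\sum_l\xi_lv_l]=\theta\sum_l|v_l|$ and

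$$\|\rho\|_{L/(L-1)}\le(E\rho^2)^{1/L}\le(1+\theta^2)^{K/L}\le e.$$

By Hölder's inequality, $\theta\sum_l|v_l|\le e\|\sum_l\xi_lv_l\|_L$.

Given $(\eta,\omega)$, the terms in (7) are independent and symmetric, so the signs $\xi_l$ can be inserted. It follows that

$$\Big\|\sum_l|P_{l,\omega'_l}-P_{l,\omega''_l}|\Big\|_L\le Cu/\theta.$$

The mean of this sum over $(\omega',\omega'')$ is at least $\Gamma/r^2$. This proves (6).

*Step 3 (stability of the increments).* Let $\tilde\omega_y$ be obtained from $\omega$ by resampling each coordinate independently with probability $y$. For $0<\delta<1$, put

$$\Phi=\sum_{l,z}E\big[\,|g_{l,z}(\eta,\tilde\omega_\delta)-g_{l,z}(\eta,\omega)|\ \big|\ \eta,\omega\big].$$

We claim that

$$\|\Phi\|_L\le C\sqrt\delta\,\|\Gamma\|_L.\tag{8}$$

Fix $(\eta,\omega)$ and let $Q=g_{l,z}(\eta,\cdot)-g_{l,z}(\eta,\omega)$. The function $y\mapsto E\,Q(\tilde\omega_y)^2$ is a polynomial of degree at most $2d$ that vanishes at zero. Interpolation at fixed nodes $y_0,\ldots,y_{2d}\in[1/2,1]$ gives

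$$E\,Q(\tilde\omega_\delta)^2\le C\delta\max_iE\,Q(\tilde\omega_{y_i})^2.$$

Lemma 3 applies to the law of each $\tilde\omega_{y_i}$ given $\omega$. Hence $E|Q(\tilde\omega_\delta)|\le C\sqrt\delta\sum_iE|Q(\tilde\omega_{y_i})|$. Summing over $(l,z)$,

$$\Phi\le C\sqrt\delta\sum_i\big(E[\Gamma(\eta,\tilde\omega_{y_i})\mid\eta,\omega]+\Gamma(\eta,\omega)\big).$$

Each $(\eta,\tilde\omega_{y_i})$ is uniform, so Jensen's inequality gives (8).

*Step 4 (a fixed time).* Let $\Lambda=\{l:g_{l,\omega_l}(\eta,\omega)<-Mu/K\}$, and let $\mathcal B$ be the event $|\Lambda|>(1-1/(2r))K$. We show that, for $M$ large enough,

$$\Pr(\mathcal B)\le3a^{10}.\tag{9}$$

Put $n=480r^2L$. First suppose $K\le n$. Then (6) gives $\|\Gamma\|_L\le Cu$, while $\mathcal B$ implies $\Gamma\ge Mu/2$. By Markov's inequality, $\Pr(\mathcal B)\le(2C/M)^L\le a^{10}$.

Now suppose $K>n$, and take $\delta=n/K$. By (6) and (8), $\|\Phi\|_L\le Cu$. For $M$ large enough,

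$$\Pr\big(\Phi>Mu/(32r)\big)\le a^{10}.\tag{10}$$

Let $I$ be the set of coordinates resampled in $\tilde\omega_\delta$, and put

$$X=\#\{l\in I:g_{l,\omega_l}(\eta,\tilde\omega_\delta)<0\}.$$

Given $(I,\eta,\tilde\omega_\delta)$, the variables $\omega_l$ with $l\in I$ are independent and uniform. For each $l$, some $z$ has $g_{l,z}(\eta,\tilde\omega_\delta)\ge0$. Thus $X$ is stochastically dominated by a binomial variable with mean $(1-1/r)n$, and Bernstein's inequality gives

$$\Pr\big(X\ge(1-\tfrac3{4r})n\big)\le e^{-n/(48r^2)}=a^{10}.\tag{11}$$

Next, condition on a point $(\eta,\omega)\in\mathcal B$ with $\Phi\le Mu/(32r)$. Each of the following events has conditional probability at least $3/4$.

- $|I\cap\Lambda|\ge(1-5/(8r))n$. This follows from Chebyshev's inequality, because the variance is at most $n$ and $n\ge256r^2$.
- At most $n/(8r)$ indices $l\in I$ satisfy $|g_{l,\omega_l}(\eta,\tilde\omega_\delta)-g_{l,\omega_l}(\eta,\omega)|\ge Mu/K$. Indeed, this difference is independent of the event $l\in I$. The expected number of such indices is therefore at most $\delta K\Phi/(Mu)\le n/(32r)$.

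When both events occur, $X\ge(1-3/(4r))n$. Comparison with (11) gives $\Pr(\mathcal B,\ \Phi\le Mu/(32r))\le2a^{10}$. Together with (10), this proves (9).

*Step 5 (all times).* Expand $P$ in the characters of $\mathbb Z_r^{m_0+K}$. Let $w_i$ be the sum of the squared moduli of the coefficients of the characters that involve $\eta_i$. Then $\sum_iw_i\le d\|P\|_2^2\le Cu^2$.

Put $Y_t=P(\eta+1_t,\omega)$. Parseval's identity gives $\|Y_{t'}-Y_t\|_2^2\le4\sum_{t<i\le t'}w_i$, so Lemma 3 gives

$$E|Y_{t'}-Y_t|^4\le C\Big(\sum_{t<i\le t'}w_i\Big)^2.$$

By [22, Th. 10.2], this bound on all increments implies

$$\Pr\Big(\max_{t_0\le t\le t_1}|Y_t-Y_{t_0}|>v\Big)\le Cv^{-4}\Big(\sum_{t_0<i\le t_1}w_i\Big)^2.$$

Let $N=\lceil a^{-7}\rceil$. Grouping the times by the value of $\sum_{i\le t}w_i$ splits $\{0,\ldots,m_0\}$ into at most $N+1$ intervals $[t_0,t_1]$, each with $\sum_{t_0<i\le t_1}w_i\le Cu^2/N$.

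Apply the maximal bound with $v=u/K$ to each interval and to each of the $K+1$ uniform arguments $\omega,\omega+e_1,\ldots,\omega+e_K$. Except with probability $CK^5/N$, all these processes stay within $u/K$ of their values at the start of each interval. In that case, the event of the lemma implies that $(\eta+1_{t_0},\omega)\in\mathcal B$ for one of the starting times $t_0$.

By (9) and $K\le1/a$, the probability of the event is at most

$$CK^5/N+3(N+1)a^{10}\le Ca.\qquad∎$$

*Proof of Theorem 1, second case:* Put $\mu=\Pr(|D_0|>u)$, $K=\lceil(M+2)/\varepsilon\rceil$, and $\gamma=(M+2)u/K\le\varepsilon u$. Fix $j$ and the data. Let $P(\eta,\omega)$ be the value of $F$ after rotating each column $i\le m_0$ exactly $\eta_i$ times and each column of $B_l$ exactly $\omega_l$ times. This function has degree at most $d$.

For uniform $(\eta,\omega)$, the rotated data have the same law as the original data. Their statistics $D_t$ and $D_t^l$ are $P(\eta+1_t,\omega)$ and $P(\eta+1_t,\omega+e_l)$.

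Apply Lemma 4 with $a$ decreasing to $\Pr(|P|>u\mid\text{data})$, and average over the data. This gives $\Pr(E_j)\le CK\mu$. The same argument applies to $-F$. Lemma 1, used for both signs, gives (1). ∎

## Appendix D
## Proof of Theorem 2

Use Lemma 1 with $D_t=\mathbf 1\{W_t\notin\mathcal A\}$, $u=\gamma=0$, and

$$K=\big\lceil16r\big(k\log(16r^2)+\log(1/\mu)\big)\big\rceil.$$

Let $\Delta_l\in\mathbb R^k$ be the change in $W_t$ caused by rotating $B_l$. It does not depend on $t\le m_0$.

On $E_j$, there is a time with $W_t\notin\mathcal A$ and $W_t+\Delta_l\in\mathcal A$ for more than $(1-1/(2r))K$ indices. Since $\mathcal A$ is convex, the origin is not in the convex hull of these finitely many $\Delta_l$. They therefore lie in an open half-space $\{f<0\}$, with $f$ linear.

Fix the data, and rotate each block $B_l$ an independent uniform number $\omega_l\in\mathbb Z_r$ of times. This preserves the law of the data. Now $\Delta_l=v_{l,\omega_l}$, where the fixed vectors $v_{l,z}$ satisfy $\sum_zv_{l,z}=0$.

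The half-spaces $\{f<0\}$ have Vapnik–Chervonenkis dimension $k$. By Sauer's lemma, they cut out at most $(erK/k)^k$ subsets of the $rK$ vectors.

Each such subset omits at least one $v_{l,z}$ for every $l$. The number of omitted vectors among $v_{1,\omega_1},\ldots,v_{K,\omega_K}$ thus dominates a binomial variable with parameters $K$ and $1/r$. By Chernoff's bound, it is below $K/(2r)$ with probability at most $e^{-K/(8r)}$. Hence

$$\Pr(E_j)\le\Big(\frac{erK}k\Big)^ke^{-K/(8r)}\le\exp\Big(k\log(16r^2)-\frac K{16r}\Big)\le\mu.$$

The middle step uses $\log(ey)\le\log A+y/A$, with $y=rK/k$ and $A=16r^2$. Lemma 1 gives (2). ∎

## Appendix E
## Proof of Theorem 3

### A Preliminary Identity

Let the samples be Bernoulli with parameter $\rho$, and let $N_t$ count the ones in the window at time $t$. For $1\le t\le m$, the first window without a one occurs at time $t$ exactly when $x_t=1$ and $N_t=0$. Thus

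$$\Pr(N_t=0\text{ for some }0\le t\le m)=(1+m\rho)\Pr(N_0=0).\tag{12}$$

### Part 1)

Take $j=\lfloor1/(3\varepsilon)\rfloor$, $\rho=j/m\le1/3$, $D_t=3j-N_t$, and $u=3j-1$. Then $|D_0|>u$ exactly when $N_0=0$ or $N_0\ge6j$. Moreover,

$$\Pr(N_0\ge6j)\le(e/6)^{6j}\le e^{-2j}\le\Pr(N_0=0).$$

Since $(1+\varepsilon)u<3j$, every window with $N_t=0$ exceeds the guarded threshold. By (12), the ratio of the two probabilities in part 1) is at least $(1+j)/2\ge1/(6\varepsilon)$.

### Part 2)

First take $\rho=1-\mu^{1/m}$ and accept when $N_t\ge1$. The per-window rate is $\mu$, and (12) gives

$$\Pr(\tau\le m)\ge\mu\big(1+\tfrac12\min\{m,\log(1/\mu)\}\big).$$

It remains to obtain $c\min\{1,m\mu,k\mu\}$ for $k\ge17$. Put $j=\min\{m,\lfloor(k-1)/16\rfloor\}$ and $R=\lceil2/\mu\rceil$, and let $n$ be a large multiple of $R$. A sample is zero with probability $1-j/m$, and otherwise uniform on $\{1,\ldots,n\}$. Use the features

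$$\varphi(0)=0,\qquad\varphi(x)=(1,x,\ldots,x^{16j})\quad(x\ne0).$$

Call a window *simple* if its nonzero values are distinct. Call it *marked* if it has between $1$ and $8j$ nonzero values and their sum is divisible by $R$. Let $\mathcal A$ be the convex hull of the feature sums of all simple, unmarked windows. The per-window rate is at most $1/R+m^2/n$, which is at most $\mu$ for large $n$.

Every simple marked window raises an alarm. To see this, let $y_1,\ldots,y_\ell$ be its nonzero values. The sum of $\prod_i(x-y_i)^2$ over the nonzero values $x$ of a window is a linear functional of its feature sum. This functional is nonnegative on all windows, and vanishes only if all nonzero values belong to $\{y_1,\ldots,y_\ell\}$.

If the marked window were a convex combination of simple unmarked ones, each of these would therefore use a proper subset of the $y_i$. Its first feature sum would be at most $\ell-1$, whereas the marked window has $\ell$. This is impossible.

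With probability at least $1/2$, at least $j$ of $x_{m+1},\ldots,x_{2m}$ are nonzero, because $j$ is a median of their count. By Markov's inequality, with probability at least $3/4$ at most $8j$ of $x_1,\ldots,x_{2m}$ are nonzero.

Condition on a pattern of zeros with both properties, and take $j$ windows that end at distinct nonzero samples among $x_{m+1},\ldots,x_{2m}$. Each contains a uniform value absent from the earlier ones, so their sums modulo $R$ are independent and uniform. Repeated values have probability at most $2m^2/n$. Hence

$$\Pr(\tau\le m)\ge\tfrac14\big(1-(1-1/R)^j\big)-2m^2/n\ge c\min\{1,j\mu\}$$

for large $n$. The better of the two constructions gives part 2).

### Part 3)

Let the samples be uniform on $\{1,\ldots,k\}$, with $k=m^3$. Let $N_{t,z}$ count the value $z$ in the window, and put

$$S_t=\sum_z(-1)^zN_{t,z},\qquad D_t=\sum_zN_{t,z}^2-\frac{S_t^2}k,\qquad u=m-\frac2k.$$

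The form is positive semidefinite by the Cauchy–Schwarz inequality. If $S_t=0$, then $D_t\ge m>u$. If $S_t\ne0$ and the window has no repeated value, then $|S_t|\ge2$ and $D_t<u$. The per-window rate is therefore at most

$$\binom m{m/2}2^{-m}+\frac{m^2}{2k}\le\frac2{\sqrt m}.$$

The variables $S_0$ and $S_m$ are independent and symmetric, so $S_0S_m\le0$ with probability at least $1/2$. Since $S_t$ is even and moves by at most two at each step, it then vanishes for some $t\le m$. ∎
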